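# Reweighted Fourth Moments Are Optimal for Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian damping solves independent component analysis (ICA) by reweighting each sample according to its norm and then computing fourth cumulants. We show that, among statistical query algorithms, methods of this kind cannot be substantially improved on any individual source distribution. For an arbitrary symmetric law, with no assumption on moments or density, the cost of ICA is the inverse square of the largest radially reweighted fourth cumulant. This holds up to a fixed polynomial factor, a factor three in the dimension, and an exponential cap. For sources with bounded density and a moment of some positive order, no algorithm improves on Gaussian damping itself by essentially more than a square root, and the square root is attained. We also construct sources that match any prescribed number of Gaussian moments and can nevertheless be separated at cost $O(n^{15})$.

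## 1 Introduction

In ICA one observes samples of $X=AS$, where $S\in\mathbb R^n$ has independent coordinates, and wants the columns $A_i$ up to sign and order. The heavy-tailed ICA algorithm of Anderson, Goyal, Nandi and Rademacher [AGNR15], presented in Chapter 2 of Anderson's thesis [And17], first reduces to symmetric sources and unitary $A$, meaning $A^TA=I$. It then applies *Gaussian damping*: a sample $x$ is kept with probability $e^{-\|x\|^2/R^2}$. The surviving samples follow an ICA model with light-tailed sources $S_{i,R}$. The method is efficient if, for some polynomially bounded $R$, the survival probability $K_R$ and the fourth cumulants $|\kappa_4(S_{i,R})|$ are at least inverse polynomial.

How much better could another algorithm do? It might use high moments, characteristic functions, or a contrast function designed for the particular source. One hard example would not settle this, since such an algorithm could still win on every other source. We therefore prove lower bounds that hold source by source.

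### 1.1 Main result

A *statistical query* (SQ) algorithm [Kea98] submits measurable functions $f:\mathbb R^n\to[-1,1]$ and receives $\mathbb Ef(X)$ up to an adversarial error $\tau\le1$. With $q\ge1$ queries, its cost is $q/\tau^2$, the usual proxy for running time.

Let $\operatorname{cost}(S)$ be the infimum of this cost over algorithms that know the law of $S$ and, for every unitary $A$, recover the columns to within $1/2$ with probability at least $2/3$. The outputs are unit vectors, matched up to sign and order. When $S$ has $n$ i.i.d. coordinates of law $\mu$, we write $\operatorname{cost}_n(\mu)$. Our lower bounds hold even if only one column is requested.

Put $Y_i=S_i^2$ and $T=\sum_iY_i=\|X\|^2$. Call a measurable weight $w:[0,\infty)\to\mathbb R$ *admissible* if $t^2|w(t)|\le1$, and define
$$
d_n(w)=\mathbb E\big[w(T)(Y_1^2-3Y_1Y_2)\big],\qquad \Delta_n(\mu)=\sup_{w\text{ admissible}}d_n(w).
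$$
These quantities exist for every law.

**Theorem 1 (Arbitrary sources).** *There are absolute constants $C,c>0$ such that, for every symmetric law $\mu$, every $n\ge2$ and every $N\ge\max(3n,400)$,*
$$
\operatorname{cost}_n(\mu)\le Cn^{10}\Delta_n^{-2},\qquad
\operatorname{cost}_N(\mu)\ge cN^{-8}\min\big(\Delta_n^{-2},\,e^{N/100}\big).
$$

In particular, ICA with a given symmetric source has polynomial SQ cost if and only if $\Delta_n\ge n^{-O(1)}$.

Gaussian damping corresponds to the admissible weight $w(t)=R^{-4}e^{-t/R^2}$. The strongest signal it can produce is
$$
G_n(\mu)=\sup_{R>0}\frac{K_R\,|\kappa_4(S_{1,R})|}{R^4}\ \le\ \Delta_n(\mu).
$$
For $B\ge1$ and $0<\gamma\le2$, let $\mathcal C(B,\gamma)$ be the class of symmetric laws with density at most $B$ and $\mathbb E|S_1|^\gamma\le B$. These classes cover all symmetric stable and Pareto laws.

**Theorem 2 (Gaussian damping).** *Given $B,\gamma$ and $\delta\in(0,1)$, there are $C,c,n_0>0$ such that, for all $n\ge n_0$ and all $\mu\in\mathcal C(B,\gamma)$,*
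$$
n^{-8}\min\big(G_n^{-(1-\delta)},\,e^{cn}\big)\ \le\ \operatorname{cost}_n(\mu)\ \le\ Cn^{10}G_n^{-2}.
$$
*If the $S_i$ have different laws $\mu_i\in\mathcal C(B,\gamma)$, the same lower bound, with $\max_iG_n(\mu_i)$ in place of $G_n$, holds for $(S_i/\sigma_i)_{i\le n}$ and suitable $\sigma_i\in[1/C,C]$.*

Some rescaling is needed in the last statement, since distinct variances would reveal a unitary $A$. The theorem makes the sufficient condition of [And17] necessary as well.

**Corollary 3.** *A sequence $\mu_n\in\mathcal C(B,\gamma)$ has $\operatorname{cost}_n(\mu_n)\le n^{O(1)}$ if and only if there are radii $R\le n^{O(1)}$ for which $K_R\ge n^{-O(1)}$ and $|\kappa_4(S_{1,R})|\ge n^{-O(1)}$.*

Both exponents in Theorem 2 are sharp, and the density assumption cannot be dropped.

**Theorem 4 (Examples).** *Fix $k\ge4$. The following hold for all sufficiently large $n$.*

1. *There is $\mu\in\mathcal C(1,2)$ with $G_n=\Theta_k(n^{-k})$ and $\operatorname{cost}_n=O_k(n^{12}G_n^{-1})$.*
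2. *For $e^{-n/200}\le p\le1/5$, there is $\mu\in\mathcal C(1,2)$ with $G_n=\Theta(p/n^2)$ and $\operatorname{cost}_n=\Omega(n^{-14}G_n^{-2})$.*
3. *There is a finitely supported symmetric $\mu$, independent of $n$, that matches the first $2k+1$ Gaussian moments and has $G_n=O_k(n^{-k-1})$, yet $\operatorname{cost}_n=O(n^{15})$.*

**Idea of the analysis.** An SQ algorithm makes progress only if, given $T$, some moment tensor of $S/\|S\|$ is noticeably non-spherical. We show that the fourth tensor controls the others.

Conditional moments given $T$ are elements of a convolution algebra on $[0,\infty)$, in which multiplication by $t$ is a derivation. Differentiating the fourth-order discrepancy produces all the higher discrepancies. The coefficients grow, but with three times as many coordinates they are dominated term by term by the expansion of a power of $T$. This power cancels when $S$ is normalized.

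For Theorem 2, the damped cumulant measures the curvature of $(\mathbb Ee^{-sY_1})^{-2}$. Small curvature makes the Laplace transform nearly Gaussian on a short real interval. We extend this estimate to the complex half-plane, where the square root is lost.

**Scope.** The lower bounds are for SQ algorithms. Lattice reduction, which is outside this model, can beat SQ bounds on noiseless discrete data [ZSWB22]. The optimal weight in Theorem 1 need not be cheap to evaluate, and in Theorem 4(3) it reads $\|X\|$ to high precision. We have not optimized the powers of $n$, and we do not know whether the change of dimension in Theorem 1 is necessary.

**Previous work.** Auddy and Yuan [AY23] established a quadratic low-degree sample barrier for ICA with nonzero kurtosis. For a low-dimensional non-Gaussian subspace hidden in Gaussian noise, moment matching implies SQ hardness [DKS17], even with no regularity assumption [DKRS23]. Theorem 4(3) shows that this implication fails for ICA with identically distributed sources.

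Joshi et al. [JKMS25] and Latourelle-Vigeant and Misiakiewicz [LM26] characterize single- and multi-index models by an optimization over all spherical harmonic degrees. For a fixed Gaussian single-index model, [JKMS25] shows that degree one or two is optimal and that using the norm gives a quadratic saving. Section 4 follows their harmonic viewpoint, and Theorem 4(1) is an analogue of that saving.

Tan and Vershynin [TV18] use Gaussian reweighting to find non-Gaussian directions, and we borrow their notion of eccentricity. The exact case $\Delta_n=0$ is a regression characterization of the gamma law in the style of Laha and Lukacs [LL60]. To our knowledge, the uniform comparison of degrees in Proposition 8 and the resulting optimality for every symmetric source are new.

**Organization.** Section 3 gives the upper bounds. Section 4 reduces the lower bounds to estimates on moment tensors, which are proved in Sections 5 and 6. Section 7 completes the proofs, and Section 8 contains the examples.

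## 2 Preliminaries

For $\alpha\in\mathbb N^N$, let $|\alpha|=\sum_i\alpha_i$, and let $\|\alpha\|_0$ be the number of nonzero entries. We write $\binom r\alpha$ for a multinomial coefficient. The Gaussian moments are $g_a=(2a-1)!!$, with $g_0=1$, and $g_\alpha=\prod_ig_{\alpha_i}$.

### 2.1 Moment tensors

Let $\mathsf u$ be the uniform measure on the unit sphere of $\mathbb R^N$. For a probability measure $\nu$ on the sphere, its *eccentricities* are
$$
e_r(\nu)=\Big\|\int\theta^{\otimes2r}d\nu-\int\theta^{\otimes2r}d\mathsf u\Big\|_F .
$$
Averaging over the orthogonal group is an orthogonal projection. Thus $e_r(\nu)$ is the distance from $\int\theta^{\otimes 2r}d\nu$ to the invariant tensors, and $e_r(\nu)\le1$.

If $\nu$ is invariant under coordinate sign changes, comparison with any multiple $b$ of the Gaussian moment tensor gives
$$
e_r(\nu)^2\le\sum_{|\alpha|=r}\binom{2r}{2\alpha}\Big(\int\theta^{2\alpha}d\nu-b\,g_\alpha\Big)^2. \tag{1}
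$$
We will also use
$$
\binom{2r}{2\alpha}=\binom r\alpha^2\binom{2r}r\Big/\prod_i\binom{2\alpha_i}{\alpha_i}. \tag{2}
$$
The conditional law of $S/\|S\|$ given $T=t$ is denoted $\nu_t$, with the convention $\nu_0=\mathsf u$.

### 2.2 Spherical harmonics

The following facts are standard; see [AH12, Chapter 2]. Let $P_\ell$ be the Gegenbauer polynomial for $\mathbb R^N$ with $P_\ell(1)=1$. The spaces $\mathcal H_\ell$ of spherical harmonics are inequivalent irreducible representations of the orthogonal group, with reproducing kernels $\dim(\mathcal H_\ell)P_\ell(\langle\theta,\theta'\rangle)$. Moreover,
$$
\rho P_\ell(\rho)=\frac{\ell+N-2}{2\ell+N-2}P_{\ell+1}(\rho)+\frac{\ell}{2\ell+N-2}P_{\ell-1}(\rho), \tag{3}
$$
$$
P_\ell(\rho)=\mathbb E\big(\rho+i\sqrt{1-\rho^2}\,\xi\big)^\ell, \tag{4}
$$
where $\xi$ is one coordinate of a uniform unit vector in $\mathbb R^{N-1}$.

Set $\lambda_\ell(\nu)^2=\iint P_\ell(\langle\theta,\theta'\rangle)\,d\nu\,d\nu\ge0$. Let $A$ be Haar distributed, and let $f$ have harmonic components $f_\ell$. Schur orthogonality gives
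$$
\operatorname{Var}_A\int f(A\theta)\,d\nu=\sum_{\ell\ge1}\lambda_\ell(\nu)^2\|f_\ell\|_{L^2(\mathsf u)}^2. \tag{5}
$$
No density is needed for $\nu$. The identity extends from polynomials because $f\mapsto\int f(A\theta)d\nu$ is an $L^2$ contraction, by Jensen's inequality.

### 2.3 Laplace transforms

Write $Z(s)=\mathbb Ee^{-sY_1}$ and $H=ZZ''-3(Z')^2$. For a standard Gaussian source, $Z$ equals $Z_0(s)=(1+2s)^{-1/2}$ and $H=0$. By independence, for $\operatorname{Re}s>0$,
$$
\mathbb E\big[e^{-sT}(Y_1^2-3Y_1Y_2)\big]=Z^{n-2}H,\qquad\text{and}\qquad G_n=\sup_{s>0}s^2Z^{n-2}|H|. \tag{6}
$$
For $s>0$, Cauchy–Schwarz gives $|H|\le4ZZ''$, and hence
$$
s^2|H(s)|\le4\,\mathbb E\min(1,sY_1). \tag{7}
$$
The quantities $G_n$, $\Delta_n$ and $\operatorname{cost}_n$ do not change when $\mu$ is rescaled.

## 3 Recovery from a reweighted fourth moment

We use the familiar method of diagonalizing a contraction of the fourth-order tensor; compare [CS93].

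**Lemma 5.** *Let the sources be symmetric and i.i.d., and let $w$ be admissible with $d=d_n(w)\ne0$. For $0<\epsilon\le 1/2$, the columns of $A$ can be recovered to within $\epsilon$, with probability $2/3$, using $n^2$ queries of tolerance $c\epsilon|d|/n^4$.*

*Proof.* Let $b=\mathbb E[w(T)Y_1Y_2]$, which is known. For symmetric $Q$, expanding in the basis $(A_i)$ gives
$$
\mathbb E\big[w(\|X\|^2)(X^TQX)XX^T\big]=d\sum_i(A_i^TQA_i)A_iA_i^T+b\big(\operatorname{tr}(Q)I+2Q\big).
$$
Take $Q$ to be the symmetric part of a standard Gaussian matrix. The numbers $A_i^TQA_i$ are then independent standard Gaussians. With probability $2/3$, they are $c/n^2$-separated and $\|Q\|_F\le Cn$.

Each entry on the left, divided by $\|Q\|_F$, is a valid query. After subtracting the known second term on the right, we have the first term with spectral error at most $Cn^2\tau$. Its eigenvalue gaps are at least $c|d|/n^2$. The Davis–Kahan theorem bounds the eigenvector errors by a constant times the ratio of the error to the gap. ∎

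This proves the upper bounds in Theorems 1 and 2.

## 4 From moment tensors to statistical queries

**Lemma 6.** *If $\nu$ is invariant under $\theta\mapsto-\theta$ and $h$ is an integer with $1\le h\le N/400$, then*
$$
\sup_{\ell\ge1}\lambda_\ell(\nu)^2\le2\sum_{r=1}^{2h}e_r(\nu)^2+(2h/N)^h .
$$

*Proof.* Odd degrees contribute zero. By (3), $\rho^m=\sum_\ell p_m(\ell)P_\ell(\rho)$, where $p_m$ is the law after $m$ steps of a nearest-neighbor walk started at $0$. At $\ell$, this walk steps down with probability at most $\ell/N$. By Pythagoras,
$$
e_r(\nu)^2=\iint\langle\theta,\theta'\rangle^{2r}d\nu\,d\nu-\iint\langle\theta,\theta'\rangle^{2r}d\mathsf u\,d\mathsf u=\sum_{\ell\ge1}p_{2r}(\ell)\lambda_\ell^2. \tag{8}
$$

In $4h$ steps, the expected number of down steps is at most $4h/100$. With probability at least $1/2$ there are at most $h$ of them, and the walk then visits every $\ell\le2h$. Hence $\sum_{r=1}^{2h}p_{2r}(\ell)\ge1/2$ for even $\ell$ with $2\le\ell\le2h$. Summing (8) proves the claim for these degrees.

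For $\ell\ge2h$, formula (4) gives
$$
|P_\ell(\rho)|\le\mathbb E\big(\xi^2+(1-\xi^2)\rho^2\big)^h .
$$
The right side is a convex combination of $1,\rho^2,\dots,\rho^{2h}$. Its integral against $\mathsf u\times\mathsf u$ is
$$
\int(\theta_1^2+\theta_2^2)^hd\mathsf u=\prod_{i=0}^{h-1}\frac{2+2i}{N+2i}\le(2h/N)^h .
$$
By (8), its integral against $\nu\times\nu$ exceeds this by at most $\max_{r\le h}e_r(\nu)^2$. ∎

**Lemma 7.** *Let $S\in\mathbb R^N$ be a symmetric random vector and let $1\le h\le N/400$. Then $\operatorname{cost}(S)\ge1/(3\lambda^2)$, where*
$$
\lambda=2\sum_{r=1}^{2h}\mathbb E\,e_r(\nu_T)+(2h/N)^{h/2}.
$$

*Proof.* Let $A$ be Haar distributed. For a query $f$, put $\bar f=\mathbb E_A\mathbb E_Sf(AS)$. Apply (5) and Lemma 6 on each sphere $T=t$, and integrate over $t$ using Minkowski's inequality. This gives $\operatorname{Var}_A\mathbb E_Sf(AS)\le\lambda^2$.

Let the oracle answer $\bar f$ whenever that answer is valid, and the true value otherwise. Fix the algorithm's coins, and consider the run in which every answer is $\bar f$. Its queries and output do not depend on $A$. By Chebyshev's inequality, the actual run differs from it with probability at most $q\lambda^2/\tau^2$.

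A fixed unit vector $v$ is within $1/2$ of some $\pm A_i$ only if $|\langle v,A_i\rangle|\ge7/8$. Since $\mathbb E\langle v,A_i\rangle^4=3/(N(N+2))$, this has probability at most $3(8/7)^4/(N+2)<1/3$. Success with probability $2/3$ therefore requires $q\lambda^2/\tau^2\ge1/3$. ∎

## 5 The fourth moment controls the higher moments

**Proposition 8.** *Let $S\in\mathbb R^N$ have i.i.d. coordinates of any symmetric law $\mu$. If $n\ge2$, $N\ge3n$ and $1\le r\le N/200$, then*
$$
\mathbb E\,e_r(\nu_T)\le N^3\Delta_n(\mu).
$$

The bound is linear in $\Delta_n$ and does not deteriorate with $r$. Symmetry gives $e_1(\nu_T)=0$, so fix $r\ge2$ for the rest of this section.

### 5.1 An algebra of conditional moments

Signed measures on $[0,\infty)$ with locally finite variation form a commutative algebra under convolution. Multiplication of a measure by $t$ is a derivation $D$ of this algebra. Let $z_0$ be the law of $Y_1$, and let $z_a=D^az_0$. Then $\prod_{i\le N}z_{\alpha_i}$ is the measure $\mathbb E[Y^\alpha;T\in dt]$. Define
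$$
\eta=z_0^{n-2}(z_0z_2-3z_1^2).
$$
This measure has no atom at $0$, and $d_n(w)=\int w\,d\eta$. Therefore
$$
\Delta_n=\int t^{-2}\,d|\eta|. \tag{9}
$$

To derive identities, we treat the $z_a$ as indeterminates with $Dz_a=z_{a+1}$, and put $m_a=z_a/z_0$. Thus $Dm_a=m_{a+1}-m_1m_a$. We substitute measures only after the denominators have been cleared.

Introduce further symbols $k_0,k_1,\dots$. A *form* is a formal linear combination of monomials
$$
u=m_{a_1}\cdots m_{a_d}\,k_l,\qquad a_i\ge1.
$$
This monomial has degree $\deg u=d$ and weight $a_1+\dots+a_d+l+2$. The *value* $\pi(u)$ of a form is obtained by substituting $k_l=z_0^{-n}D^l\eta$. In particular, $\pi(k_0)=m_2-3m_1^2$.

For a monomial of weight at most $r$,
$$
z_0^N\pi(u)=z_0^{N-n-d}z_{a_1}\cdots z_{a_d}D^l\eta
$$
is a polynomial, so it defines a signed measure $[u]$. Let $[u]_+$ be the measure obtained by replacing $\eta$ with $|\eta|$ in this expression. Extend both brackets linearly.

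Write $|u|$ for the coefficientwise absolute value of a form, and $\preceq$ for coefficientwise order. The map $[\,\cdot\,]_+$ is monotone, and
$$
\big|[u]\big|\le\big[\,|u|\,\big]_+. \tag{10}
$$

Let $\partial$ be the formal derivation with $\partial m_a=m_{a+1}$ for $a\ge1$ and $\partial k_l=k_{l+1}$. For a monomial of weight less than $r$, the Leibniz rule gives
$$
D\pi(u)=\pi\big(\partial u-(n+\deg u)m_1u\big), \tag{11}
$$
$$
D[u]_+=\big[\partial u+(N-n-\deg u)m_1u\big]_+. \tag{12}
$$
The extra coordinates make the positive coefficient in (12) larger than the magnitude of the negative coefficient in (11).

Finally, put $\Lambda_p=\partial+pm_1$, and define
$$
m(x)=\sum_{a\ge1}m_a\frac{x^a}{a!},\qquad k(x)=\sum_{l\ge0}k_l\frac{x^l}{l!}.
$$
Then
$$
\sum_{a\ge0}\frac{x^a}{a!}\Lambda_p^ak_0=e^{p\,m(x)}k(x), \tag{13}
$$
because both sides solve $F'=\Lambda_pF$ with $F(0)=k_0$.

### 5.2 One coordinate

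**Lemma 9.** *Let $p=n+2r$. For $2\le a\le r$, there is a form $E_a$ of weight $a$ such that*
$$
\pi(E_a)=m_a-g_am_1^a,\qquad |E_a|\preceq\binom a2\Lambda_p^{a-2}k_0 .
$$

*Proof.* Take $E_2=k_0$. Define $\mathcal Du=\partial u-(n+\deg u-1)m_1u$ on monomials and extend linearly. By (11), $\pi(\mathcal Du)=(D+m_1)\pi(u)$. We have
$$
(D+m_1)m_a=m_{a+1},\qquad (D+m_1)m_1^a=(2a+1)m_1^{a+1}+a\,m_1^{a-1}\pi(k_0).
$$
Hence $E_{a+1}=\mathcal DE_a+a\,g_am_1^{a-1}k_0$ has the required value.

For the bound, observe that $|\mathcal DE_a|\preceq\Lambda_p|E_a|$ and
$$
g_am_1^{a-1}k_0\preceq p^{a-1}m_1^{a-1}k_0\preceq\Lambda_p^{a-1}k_0 .
$$
The induction closes because $\binom a2+a=\binom{a+1}2$. ∎

### 5.3 All coordinates

*Proof of Proposition 8.* For $|\alpha|=r$ and $t>0$, put
$$
\delta_\alpha(t)=t^{-r}\,\mathbb E[Y^\alpha-g_\alpha Y_1\cdots Y_r\mid T=t].
$$
By (1), $e_r(\nu_t)^2\le\sum_\alpha\binom{2r}{2\alpha}\delta_\alpha(t)^2$.

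**Step 1: Passing to a weighted sum.** The function $\delta_\alpha$ depends only on the orbit $O_\alpha$ of $\alpha$ under permutations. If $\|\alpha\|_0=v$, then $|O_\alpha|\ge\binom Nv\ge(N/v)^v$. Equation (2), the bound $\binom{2a}a\ge4^a/(2a)$ for $a\ge1$, and AM–GM give
$$
\binom{2r}{2\alpha}\le\binom r\alpha^2(2r/v)^v .
$$
Set $\beta=\sqrt{2r/N}\le1/10$. Bounding the square root of a sum over orbits by the sum of the square roots, we get
$$
e_r(\nu_t)\le\sum_\alpha\sqrt{\binom{2r}{2\alpha}\Big/|O_\alpha|}\;|\delta_\alpha(t)|\le\sum_\alpha\binom r\alpha\beta^{\|\alpha\|_0}|\delta_\alpha(t)|. \tag{14}
$$

**Step 2: Telescoping.** With $m_0=1$, the form
$$
U_\alpha=\sum_{i:\alpha_i\ge2}E_{\alpha_i}\prod_{l<i}g_{\alpha_l}m_1^{\alpha_l}\prod_{l>i}m_{\alpha_l}
$$
has value $\prod_im_{\alpha_i}-g_\alpha m_1^r$. Thus $[U_\alpha]=t^r\delta_\alpha(t)\,\mathbb P(T\in dt)$. By (10) and (14),
$$
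\mathbb E\,e_r(\nu_T)\le\int_{(0,\infty)}t^{-r}\,d[\Phi]_+,\qquad\text{where}\quad
\Phi=\sum_{|\alpha|=r}\binom r\alpha\beta^{\|\alpha\|_0}|U_\alpha|. \tag{15}
$$

**Step 3: Bounding the coefficients.** In this step, series are compared through order $x^r$. Lemma 9 and (13) give
$$
\sum_{a=2}^r|E_a|\frac{x^a}{a!}\preceq\frac{x^2}2e^{p\,m(x)}k(x).
$$
Let $g(x)=\sum_{a\ge1}g_am_1^ax^a/a!$. In the generating function for $\Phi$, each coordinate other than $i$ contributes either $1+\beta m(x)$ or $1+\beta g(x)$. Consequently,
$$
\Phi\preceq r!\,\operatorname{coef}_{x^r}\Big(N\beta\,\frac{x^2}2e^{p\,m(x)}k(x)\,(1+\beta m(x))^N(1+\beta g(x))^N\Big).
$$

We have $(1+\beta m(x))^N\preceq e^{N\beta m(x)}$. Also, $\beta g_a\le\prod_{i=0}^{a-1}(\beta+3i)$ implies $1+\beta g(x)\preceq(1-3m_1x)^{-\beta/3}$. Through order $x^r$, it follows that
$$
(1+\beta g(x))^N\preceq(1-3m_1x)^{-N\beta/3}\preceq e^{(N\beta+3r)m(x)}.
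$$
Using (13) again,
$$
\Phi\preceq N\beta\binom r2\Lambda_P^{r-2}k_0,\qquad P=n+5r+2N\beta. \tag{16}
$$

**Step 4: Cancelling the power of $t$.** Since $N\ge3n$, we have $P+r\le n+0.23N\le N-n$. By (12), $[\Lambda_Pu]_+\le D[u]_+$ for every form $u\succeq0$ of weight less than $r$. Iterating in (16) gives
$$
[\Phi]_+\le N^3D^{r-2}\big(z_0^{N-n}|\eta|\big).
$$
Substituting into (15),
$$
\mathbb E\,e_r(\nu_T)\le N^3\int t^{-2}\,d\big(z_0^{N-n}|\eta|\big).
$$
Convolution with a probability measure on $[0,\infty)$ cannot increase the integral of $t^{-2}$. Equation (9) completes the proof. ∎

## 6 From real to complex damping

In this section, $C$ and $c$ depend only on $B$ and $\gamma$ and may change between lines. Fix an integer $3\le j\le cn$, with $c$ sufficiently small, and put $s_0=j/n$. In particular, $n$ is large.

### 6.1 The Laplace transform of one source

**Lemma 10.** *Let $S_1$ have law $\mu\in\mathcal C(B,\gamma)$, and suppose $nG_n(\mu)\le s_0^j$. There is $\sigma\in[1/C,C]$ such that the Laplace transform $Z$ of $Y=S_1^2/\sigma^2$ satisfies $Z(s_0)=Z_0(s_0)$ and*
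$$
|Z(s)-Z_0(s)|\le\big(C(|s|+s_0)\big)^j\qquad\text{for all }\operatorname{Re}s\ge0 .
$$

*Proof.* By continuity and monotonicity, a unique $\sigma$ gives $Z(s_0)=Z_0(s_0)$. The density bound implies $\mathbb P(|S_1|\ge1/(4B))\ge1/2$, so
$$
1-s_0\le Z(s_0)\le\tfrac12+\tfrac12e^{-s_0/(16B^2\sigma^2)}.
$$
It follows that $\sigma\ge1/(8B)$, and hence $\mathbb EY^{\gamma/2}\le C$.

**The real interval.** Put $\psi=Z^{-2}$, so that $\psi''=-2H/Z^4$. On $(0,s_0]$ we have $Z\ge e^{-s_0}$. Equation (6) and the bound $|H|\le4ZZ''$ give
$$
u|\psi''(u)|\le Ce^jG_n/u\qquad\text{and}\qquad|\psi''(u)|\le CZ''(u).
$$
Use the first bound above $u_0=e^{-2n/\gamma}$ and the second below it. Since
$$
\int_0^{u_0}uZ''(u)\,du\le\mathbb E\min(1,u_0Y)\le Ce^{-n},
$$
we obtain
$$
\int_0^{s_0}u|\psi''(u)|\,du\le Ce^jnG_n+Ce^{-n}\le(Cs_0)^j .
$$
The function $\psi(s)-1-2s$ vanishes at $0$ and $s_0$. The Green kernel of the second derivative on this interval is at most $u$ in absolute value, so the last integral bounds this function. Since $x\mapsto x^{-1/2}$ is Lipschitz on $[1,\infty)$, we get $|Z-Z_0|\le(Cs_0)^j$ on $[0,s_0]$.

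**Moments of a bounded variable.** Let $v=1-e^{-Y/n}$, and let $v_0$ be its counterpart for a standard Gaussian source. Expanding $\mathbb Ev^a=\sum_l(-1)^l\binom alZ(l/n)$ gives
$$
|\mathbb Ev^a-\mathbb Ev_0^a|\le(Cs_0)^j\quad(0\le a\le j),\qquad \mathbb Ev^j+\mathbb Ev_0^j\le(Cs_0)^j. \tag{17}
$$
The second bound uses $\mathbb Ev_0^j\le g_j/n^j\le(2s_0)^j$.

In our range of $j$, we have $(Cj/n)^j\le(3C/n)^3$. Taking $a=1,2$ in (17) therefore gives $\mathbb E(nv)\ge1/2$ and $\mathbb E(nv)^2\le4$. Since $Y\ge nv$, the Paley–Zygmund inequality yields $\mathbb P(Y\ge1/4)\ge1/64$. Thus $B\ge(\sigma/2)^\gamma/64$, which proves $\sigma\le C$.

**The half-plane.** Let $\zeta=ns$, so that $e^{-sY}=(1-v)^\zeta$. For $a\le j$,
$$
\Big|\binom\zeta a\Big|\le b:=\prod_{i=1}^j\Big(1+\frac{|\zeta|}i\Big)\le\Big(\frac{e(|s|+s_0)}{s_0}\Big)^j .
$$
For $0\le v<1$ and $\operatorname{Re}\zeta\ge0$, we have
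$$
\Big|(1-v)^\zeta-\sum_{a<j}\binom\zeta a(-v)^a\Big|\le(j+1)\,b\,(2v)^j .
$$
For $v\le1/2$, this follows from Taylor's theorem. For $v>1/2$, the left side is at most $1+jb$. Apply this estimate to both $v$ and $v_0$, and use (17). The result is $|Z(s)-Z_0(s)|\le b(Cs_0)^j$, as required. ∎

**Lemma 11.** *The transform $Z$ of Lemma 10, and also $Z_0$, satisfy*
$$
|Z(s_0+i\xi)|\le e^{-c\min(\xi^2,1)}\quad(\xi\in\mathbb R),\qquad\int_{\mathbb R}|Z(s_0+i\xi)|^3\,d\xi\le C .
$$

*Proof.* Since $\sigma\le C$, the density of $Y$ is at most $Cy^{-1/2}$. It integrates to one, so its $L^{3/2}$ norm is at most $C$. The Hausdorff–Young inequality, which bounds the Fourier transform from $L^{3/2}$ to $L^3$, gives the second claim.

Choose $L\le C$ with $\mathbb P(Y\le L)\ge3/4$. Given $\xi\ne0$ and a phase $\phi$, let $F$ be the set of $y\in[0,L]$ for which $\xi y+\phi$ lies within $\epsilon\min(|\xi|,1)$ of $2\pi\mathbb Z$. Its length is at most $C\epsilon$. For a small constant $\epsilon$, we therefore have $\mathbb P(Y\in F)\le C\sqrt\epsilon\le1/4$.

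With probability at least $1/2$, then, $\cos(\xi Y+\phi)\le1-c\min(\xi^2,1)$. For a suitable phase, $|Z(s_0+i\xi)|=\mathbb E[e^{-s_0Y}\cos(\xi Y+\phi)]$. This proves the first claim. ∎

### 6.2 The moment tensors

**Proposition 12.** *Let $S_1,\dots,S_n$ be independent, each satisfying the hypothesis of Lemma 10 and rescaled as in that lemma. For $1\le r\le2j$,*
$$
\mathbb E\,e_r(\nu_T)\le n^3(Cs_0)^{j/2}.
$$

*Proof.* Let $Z_i$ be the Laplace transform of $Y_i$. On the line $s=s_0+i\xi$, for $0\le i\le n$ and $a\ge1$,
$$
|Z_i^{(a)}(s)|\le\mathbb E[Y_i^ae^{-s_0Y_i}]\le a!\,s_0^{-a}(1-Z_i(s_0))\le a!\,s_0^{1-a}.
$$
Here $Y_0$ denotes the square of a standard Gaussian. Lemma 10 and Cauchy's estimate also give, for $a\ge0$,
$$
|Z_i^{(a)}(s)-Z_0^{(a)}(s)|\le a!\,s_0^{-a}\,\epsilon(\xi),\qquad \epsilon(\xi)=\min\big\{2,\,(C(|\xi|+s_0))^j\big\}.
$$

For $|\alpha|=r$ with $0\le r\le2j$, let $\omega_\alpha$ be the density of the measure $\mathbb E[Y^\alpha;T\in dt]$, and let $\omega_\alpha^0$ be its Gaussian counterpart. The Laplace transform of $\omega_\alpha$ is $(-1)^r\prod_iZ_i^{(\alpha_i)}$.

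Replace the factors by Gaussian ones, one at a time. The difference of the two transforms is a sum of $n$ terms, each bounded by
$$
\alpha!\,s_0^{-r+\|\alpha\|_0-1}\,\epsilon(\xi)\,\Pi(\xi),
$$
where $\Pi$ is a product of at least $n-2j-1$ undifferentiated factors $|Z_l(s)|$. Apply Hölder's inequality to three of these factors and the pointwise bound of Lemma 11 to the rest:
$$
\int\epsilon(\xi)\Pi(\xi)\,d\xi\le C\sup_\xi\epsilon(\xi)e^{-cn\min(\xi^2,1)}\le(Cs_0)^{j/2}.
$$
The last step uses $x^je^{-cnx^2}\le(Cj/n)^{j/2}$ for $x\ge0$. Taking $x=1$ shows also that $e^{-cn}\le(Cs_0)^{j/2}$.

We have $r!\,s_0^{-r}\le(2n)^r$. There are at most $2^r$ multi-indices with $|\alpha|=r$ and a given support, so
$$
\sum_{|\alpha|=r}s_0^{\|\alpha\|_0}\le2^r(1+s_0)^n\le2^re^j .
$$
For $t\le2n$ we have $e^{s_0t}\le e^{2j}$. Fourier inversion now gives, for almost every such $t$,
$$
\sum_{|\alpha|=r}\binom r\alpha|\omega_\alpha(t)-\omega_\alpha^0(t)|\le n^{r+2}(Cs_0)^{j/2}. \tag{18}
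$$

The case $r=0$ compares the density of $T$ with that of $\chi_n^2$. Chi-squared concentration then implies
$$
\mathbb P(T\notin[n/2,2n])\le n^3(Cs_0)^{j/2}.
$$
On this event we use $e_r\le1$. For the remaining part, rotation invariance shows that $\omega_\alpha^0(t)/g_\alpha$ is the same for all $|\alpha|=r$. By (1) and (2),
$$
\mathbb E\big[e_r(\nu_T);\,n/2\le T\le2n\big]\le\int_{n/2}^{2n}(2/t)^r\sum_{|\alpha|=r}\binom r\alpha|\omega_\alpha(t)-\omega_\alpha^0(t)|\,dt .
$$
By (18) and $r\le2j$, this is at most $n^3(Cs_0)^{j/2}$. ∎

## 7 Putting things together

*Proof of Theorem 1.* The upper bound is Lemma 5. For the lower bound, take $h=\lfloor N/400\rfloor$ in Lemma 7. Proposition 8 gives
$$
\lambda\le4hN^3\Delta_n+200^{-h/2}\le N^4\Delta_n+15e^{-N/200}.
$$
The claim follows. ∎

*Proof of Theorem 2.* The upper bound is again Lemma 5. Let $G=\max_iG_n(\mu_i)$. If $3\le j\le cn$ and $nG\le(j/n)^j$, apply Proposition 12 and Lemma 7 with $h=j$. The rescaled sources have cost at least
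$$
n^{-6}\big(n/(C_1j)\big)^j,
$$
for a constant $C_1=C_1(B,\gamma)$. Choose $c_1\le\min(c,C_1^{-1/\delta},1/400)$. For $j\le c_1n$, this bound is at least $n^{-6}(n/j)^{(1-\delta)j}$.

Take the largest integer $j\in[3,c_1n]$ with $nG\le(j/n)^j$. There are three cases.

- If there is no such integer, then $G>n^{-4}$, and the claimed lower bound is at most one.
- If $j=\lfloor c_1n\rfloor$, the cost is at least $n^{-6}e^{c'n}$ for a constant $c'>0$.
- Otherwise, $nG>((j+1)/n)^{j+1}\ge(j/n)^j/n$, and the cost is at least $n^{-8}G^{-(1-\delta)}$.

When the laws coincide, so do the $\sigma_i$, and a common rescaling does not affect the cost. ∎

*Proof of Corollary 3.* Radii as in the statement give $G_n\ge n^{-O(1)}$, and hence polynomial cost.

Conversely, polynomial cost forces $G_n\ge n^{-O(1)}$ by Theorem 2. Choose $s=R^{-2}$ with $s^2Z^{n-2}|H|\ge G_n/2$. By (7), $s^2|H|\le4\min(1,BR^{-\gamma})$. Thus $R\le n^{O(1)}$ and $Z^{n-2}\ge G_n/8$. The second inequality gives $K_R=Z^n\ge n^{-O(1)}$, and $Z\ge1/2$ for large $n$.

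The density bound gives $Z\le B\sqrt\pi R$, so $R$ is bounded below. Therefore $|\kappa_4(S_{1,R})|\ge R^4G_n/2\ge n^{-O(1)}$. ∎

## 8 Examples

*Proof of Theorem 4.* The first two examples use Legendre perturbations, a device also used in [DKS17]. Let $\varphi$ be the standard Gaussian density and $L_{2a}$ the Legendre polynomial of degree $2a$. For $a\ge2$ and $0<p\le1/5$, put
$$
\rho_{a,p}=\varphi+p\,L_{2a}\mathbf 1_{[-1,1]}.
$$
Since $|L_{2a}|\le1$ on $[-1,1]$ and $\varphi(1)>1/5$, this is a probability density in $\mathcal C(1,2)$.

By orthogonality, $Z(s)=Z_0(s)+p\,(b_as^a+O(s^{a+1}))$ near zero, with $b_a\ne0$. Uniformly in $p$, for small complex $s$,
$$
H(s)=p\,a(a-1)b_a\,s^{a-2}(1+O(s)),\qquad\log Z(s)=-s+O(s^2). \tag{19}
$$
For real $s$ bounded away from zero, $Z$ is bounded away from one and $s^2|H|=O(p)$. Hence (6) gives $G_n=\Theta_a(p\,n^{-a})$.

**Part 1.** Take $a=k$, $p=1/5$ and $s=1/n+i/\sqrt n$. The real and imaginary parts of $n^{-2}e^{-st}$ are admissible weights. By (6) and (19), one of them satisfies
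$$
|d_n(w)|\ge\tfrac12n^{-2}|Z(s)|^{n-2}|H(s)|\ge c_kn^{-k/2-1}.
$$
Lemma 5 gives cost $O_k(n^{k+12})=O_k(n^{12}/G_n)$. Thus a complex damping parameter achieves the square-root improvement.

**Part 2.** Take $a=2$. The law of $m$ sources is within total variation distance $mp$ of the Gaussian. The integrand defining $d_m(w)$ is bounded by one and has Gaussian mean zero, so $\Delta_m\le2mp$. Theorem 1 with $m=\lfloor n/3\rfloor$ gives
$$
\operatorname{cost}_n\ge cn^{-10}p^{-2}\ge c'n^{-14}G_n^{-2}.
$$

**Part 3.** Choose a countable dense set $\mathcal Y\subset(0,\infty)$ that is linearly independent over $\mathbb Q$. The vector $(g_1,\dots,g_k)$ lies in the convex hull of $\{(y,\dots,y^k):y\in\mathcal Y\}$. Otherwise, separation would give a nonzero polynomial that is nonnegative on $(0,\infty)$ and has nonpositive expectation under $\chi_1^2$, which is impossible.

There is therefore a variable $Y$, supported on finitely many points of $\mathcal Y$, with these moments. Let $\mu$ be the law of $\pm\sqrt Y$ with an independent uniform sign. It matches the Gaussian moments through order $2k+1$. Hence $H(s)=O(s^{k-1})$ near zero, and (6) and (7) give $G_n=O_k(n^{-k-1})$.

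By linear independence, $T$ determines the multiset $\{Y_1,\dots,Y_n\}$. Exchangeability then gives
$$
\Delta_n=\mathbb E\left|\frac{(n+2)\sum_iY_i^2-3T^2}{n(n-1)T^2}\right|.
$$
By the central limit theorem, $n^{5/2}$ times the expression inside the absolute value converges in law to a centered Gaussian of variance $\operatorname{Var}(Y^2-6Y)$. This variance is $24$, since $k\ge4$. Thus $\liminf_n n^{5/2}\Delta_n\ge\sqrt{48/\pi}$, and Theorem 1 gives $\operatorname{cost}_n=O(n^{15})$. ∎
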